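# The exact worst-case cost of economic dispatch without models or forecasts in lossless district heating systems

Claude

*Autonomous unpublished manuscript*

## Abstract

District heating systems (DHSs) must be dispatched economically although their flows and loads are uncertain. This paper determines how well that can be done from temperature measurements alone. The network is lossless, its flows and loads vary arbitrarily, and its producers have capacity limits and time-varying convex costs. The benchmark knows the model and the whole future, and keeps supply temperatures in a given window. The controller may use a window $K$ times as wide. For $K<2$, no controller can guarantee its temperature limits on all networks. For $K\ge2$, we find the least worst-case excess cost per step exactly, and a staged thermostat at each producer attains it. No centralized or randomized learning controller does better on all networks, when flows and signed loads are unmeasured and may react to its past actions. If marginal costs vary within a factor $\theta$, the optimal competitive ratio is $\theta^{1/(\lfloor K\rfloor-1)}$. For fixed quadratic costs, a variant with two more window widths keeps the worst-case rate and has logarithmic regret whenever a constant economic dispatch is feasible.

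**Highlights**

- Online dispatch is compared with a clairvoyant plan that uses a narrower temperature window.
- The guarantees allow any lossless network, transport delays and arbitrarily varying flows.
- Upper and lower bounds match for controllers that measure temperatures only.
- The optimal controller needs no excitation, memory or communication.

**Keywords:** District heating systems; Economic dispatch; Temperature regulation; Online control; Competitive analysis

## 1. Introduction

A district heating system stores heat in the water that it circulates. An operator who knew the network and the future demand could use this storage to shift generation to cheap producers and cheap hours. In practice the flows change with every valve movement, and forecasts are wrong. It is therefore natural to ask how much of the ideal performance survives without a model or a forecast.

### 1.1. Steady-state optimization and data-driven DHS operation

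Passivity-based control [2] regulates multi-producer DHSs to setpoints, and feedback optimization [3] steers a plant to an optimal equilibrium. Yi and Lestas [1], whose work is the starting point here, build the steady-state optimality conditions into the dynamics and learn a regulator by data-enabled policy optimization [4].

Their bound concerns a quadratic regulation cost for a fixed plant. It assumes bounded signals, persistent excitation and a high signal-to-noise ratio. Time-varying dynamics are studied by simulation, and capacity and temperature limits are not imposed.

For fixed linear plants, the boundary between logarithmic and square-root local minimax regret has been characterized [5]. For general unknown time-varying plants, sublinear regret is impossible without restricting their variability [6].

### 1.2. Online storage management

Using a storage level as a price is the basis of Lyapunov optimization for single stores [7] and storage networks [8]. Related potential arguments treat adversarial inputs in packet and flow networks [9,10]. In these networks the controller chooses the transfers.

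For one store with prices varying within a factor $\theta$, reservation-price methods [11] give competitive ratios of order $\sqrt\theta$ [12], and the optimal ratio is known [13]. Regret against fixed storage policies is bounded in [14]. Giving the online player more resources than the benchmark goes back to [15].

### 1.3. Opportunities in heat networks

A DHS operator neither chooses nor knows where injected heat will travel. However, two operating strategies that face the same flows and loads differ by a temperature field that is only mixed by the network. Mixing cannot increase the volume integral of a convex function of this field.

We combine this classical fact with the potential method of [7–10]. We then show that the best guarantee obtainable in this way is the best obtainable by any controller. The converse is inspired by Blackwell's approachability argument [16]. To our knowledge, the resulting minimax formula is new.

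### 1.4. Contributions and paper organization

The four theorems concern lossless networks, a benchmark window $\Delta$ and a wider controller window $K\Delta$.

- **A guarantee for every network.** For $K\ge2$, a local staged thermostat obeys hard temperature bounds and an explicit cost bound along every trajectory (Theorem 1).
- **Exact optimality.** No controller that measures temperatures only has a better worst-case rate against reactive flows and loads, and $K\ge2$ is necessary (Theorem 2). For one quadratic cost, even an exact model improves the rate by at most a constant factor (Theorem 3).
- **Recovery of the steady-state optimum.** For fixed quadratic costs, one broadcast signal and two more window widths give logarithmic regret whenever a constant economic dispatch is feasible (Theorem 4).

Sections 2 and 3 set up the problem. Section 4 gives the controllers and theorems, and Section 5 evaluates the optimum in closed form. Section 6 concludes. All proofs are in the appendices.

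## 2. District heating system model

### 2.1. Temperature dynamics

The network has $n$ cells with heat capacities $V=(V_1,\dots,V_n)^\top>0$ and total capacity $V_\Sigma$. Producers occupy cells $1,\dots,m$. In step $t=1,2,\dots$, water is transported, loads are served, and the producers add heat:

$$
y_t=P_tT_{t-1}-d_t,\qquad T_{j,t}=y_{j,t}+h_{j,t}/V_j. \tag{1}
$$

Here $h_{j,t}=0$ for $j>m$. The net load $d_t\in\mathbb R^n$ is arbitrary, and negative entries represent waste or solar heat. For $i\le m$, we call $T_{i,t}$ a supply temperature.

**Assumption 1 (Lossless transport).** Each $P_t$ is entrywise nonnegative, with $P_t\mathbf 1=\mathbf 1$ and $V^\top P_t=V^\top$.

Let $A_h$ be the Kirchhoff matrix of [1] for any mass flows, and let $A_1=\operatorname{diag}(V)^{-1}A_h$. Assumption 1 holds for $e^{-\tau A_1}$. It also holds for the Euler matrix $I-\tau A_1$ whenever that matrix has a nonnegative diagonal. Permutations of equal cells are allowed, so pure transport delays are covered. No connectivity or slow variation is required.

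### 2.2. Clairvoyant economic dispatch

**Assumption 2 (Costs and capacities).** Producer $i$ chooses $h_{i,t}\in[0,\bar h_i]$, where $\bar h_i>0$, and pays $f_{i,t}(h_{i,t})$. The function $f_{i,t}$ belongs to a known nonempty family $\mathcal F_i$. Its members are convex, nondecreasing, $\Lambda$-Lipschitz with $\Lambda>0$, and zero at zero.

Write $H=\sum_i\bar h_i$. Fix a width $\Delta>0$ and known lower supply limits $\underline T_{i,t}$, such as a heating curve.

A *plan* $g$ is a sequence of generation vectors within the capacity limits. Its temperatures $T^g$ obey (1), with the same $T_0$, $P_t$ and $d_t$ as the controller's. The plan is *feasible up to $N$* if

$$
\underline T_{i,t}\le T^g_{i,t}\le \underline T_{i,t}+\Delta\qquad(i\le m,\ 1\le t\le N). \tag{2}
$$

Let $\mathrm{OPT}_N$ be the least total cost of such a plan, chosen in hindsight.

## 3. Control-oriented formulation

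### 3.1. Model-free controllers

A *model-free controller* knows $V$, the limits and the cost families. At step $t$ it sees the whole vector $y_t$ and the current costs. It may use the entire past and private randomness, but it does not observe $P_t$ or $d_t$.

An *environment* chooses $P_t$, $d_t$ and the costs, possibly as functions of $h_1,\dots,h_{t-1}$. The controller's total cost up to step $N$ is $C_N$.

**Definition 1.** Let $a,b\ge0$. A controller is *$(a,b)$-safe* if, in every environment and almost surely,

$$
\underline T_{i,t}-a\Delta\le T_{i,t}\le\underline T_{i,t}+(1+b)\Delta\qquad(i\le m)
$$

whenever some plan is feasible up to $t$.

The window ratio is $K=1+a+b$. For a fixed $c\ge1$, we seek the least $\rho$ for which a safe controller can guarantee

$$
C_N\le c\,\mathrm{OPT}_N+\rho N+o(N)
$$

on every network. The case $c=1$ gives the regret rate. The least $c$ that permits $\rho=0$ is the competitive ratio.

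### 3.2. Price ladders

For a cost $f$ on $[0,\bar h]$ and a price $p\in\mathbb R$, define

$$
\pi_f(p)=\max_{0\le g\le\bar h}\{pg-cf(g)\},\qquad G_f(h,p)=f(h)-ph+\pi_f(p). \tag{3}
$$

For $c=1$, $G_f(h,p)$ is the profit lost by producing $h$ when heat is worth $p$. The loss from hedging between two prices is

$$
R_f(p,p')=\min_{0\le h\le\bar h}\max\{G_f(h,p),G_f(h,p')\}. \tag{4}
$$

We call $(p,p')$ a *link*, and a minimizer in (4) its *stage*. We also set

- $R_f(+\infty,p)=G_f(\bar h,p)$, with stage $\bar h$;
- $R_f(p,-\infty)=G_f(0,p)$, with stage $0$.

For a list $p=(p_1,\dots,p_M)$, put $p_0=+\infty$, $p_{M+1}=-\infty$ and

$$
r_f(p)=\max_{0\le k\le M}R_f(p_k,p_{k+1}),\qquad \rho(p)=\sum_{i=1}^m\sup_{f\in\mathcal F_i}r_f(p).
$$

A *ladder* is a list with $c\Lambda\ge p_1\ge\dots\ge p_M\ge0$. The central quantity of the paper is

$$
\rho_M^\star=\min\{\rho(p):\ p\text{ is a ladder with }M\text{ prices}\}. \tag{5}
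$$

The minimum exists because $G_f$ is $\bar h$-Lipschitz in $p$. It does not depend on the network.

**Lemma 1.**

1. The stage $\kappa$ of a link $(p,p')$ satisfies $G_f(\kappa,q)\le R_f(p,p')$ for every real $q$ between $p$ and $p'$.
2. Clipping a price to $[0,c\Lambda]$ does not increase $G_f$.
3. Adding zero or more prices to a list and sorting it in decreasing order does not increase $\rho$.

In particular, $\rho(p)\ge\rho^\star_M$ for every nonempty list of at most $M$ real prices.

See Appendix A for the proof.

## 4. Minimax optimal dispatch

### 4.1. The staged thermostat

Think of $p_k$ as the value of heat in water whose temperature exceeds that of the clairvoyant plan by between $(k-1-a)\Delta$ and $(k-a)\Delta$. By (2), a producer knows this excess to within one window. It therefore has to hedge between two neighbouring prices, as in (4).

**Algorithm 1 (Staged thermostat).** The inputs are margins with $a+b=M\in\{1,2,\dots\}$ and a ladder $p$ with $M$ prices. At each step, producer $i$ does the following.

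1. Compute the stages $\kappa_k$ of the links $(p_k,p_{k+1})$ for the cost $f_{i,t}$. Thus $\kappa_0=\bar h_i$ and $\kappa_M=0$.
2. With $x=a+(T_{i,t}-\underline T_{i,t})/\Delta$, choose $h_{i,t}$ so that

$$
h_{i,t}=\begin{cases}
\bar h_i,&x<1,\\
\kappa_k,&k<x<k+1,\quad 1\le k<M,\\
0,&x>M,\\
\text{a value between }\kappa_{k-1}\text{ and }\kappa_k,&x=k\in\{1,\dots,M\}.
\end{cases}
$$

The rule uses the temperature after heating, so it is implicit. A solution always exists: the staircase in the $(x,h)$-plane is a connected curve, along which $x-h/(V_i\Delta)$ takes every real value. Any solution may be used. If $a+b\ge1$ is not an integer, first reduce the margins until they sum to $\lfloor a+b\rfloor$.

**Theorem 1.** Under Assumptions 1 and 2, run Algorithm 1 in any environment. For every plan $g$ feasible up to $N$,

$$
T^g_{j,t}-a\Delta\le T_{j,t}\le T^g_{j,t}+b\Delta\qquad(j\le n,\ t\le N), \tag{6}
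$$

and

$$
C_N\le c\,\mathrm{OPT}_N+\rho(p)N+V_\Sigma\Delta\sum_{k=1}^Mp_k. \tag{7}
$$

In particular, the controller is $(a,b)$-safe, and an optimal ladder gives the rate $\rho_M^\star$.

See Appendix B for the proof.

The bounds (6) hold in every cell, including consumer cells that the controller never measures. With $a=0$, no consumer ever receives colder water than under any feasible plan.

**Remark 1 (Heat losses).** Suppose only that $P_t\ge0$, $P_t\mathbf 1\le\mathbf 1$ and $V^\top P_t\le V^\top$. Then (6) still holds. The right side of (7) gains the term $\bar p\,(L_N-L_N^g)$. Here $L_N$ and $L_N^g$ are the total heat losses of the controller and the optimal plan, and $\bar p$ is a ladder price. If $b=0$, one may take $\bar p=0$. Appendix B proves this too.

### 4.2. Optimality among model-free controllers

**Theorem 2.** Fix cost families satisfying Assumption 2, numbers $c\ge1$ and $\Delta>0$, and margins $a,b\ge0$. Let $M=\lfloor a+b\rfloor$.

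1. If $M=0$, there are cell capacities $V$ for which no model-free controller is $(a,b)$-safe.
2. If $M\ge1$ and $\varepsilon>0$, there are cell capacities $V$ and a constant $C$ with the following property. For every $(a,b)$-safe model-free controller, some environment satisfying Assumptions 1 and 2 admits a feasible plan at all times and gives

$$
\mathbb E[C_N-c\,\mathrm{OPT}_N]\ge(\rho_M^\star-\varepsilon)N-C\qquad\text{for all }N.
$$

See Appendix C for the proof.

Theorems 1 and 2 show that **the optimal worst-case rate is exactly $\rho^\star_{\lfloor K\rfloor-1}$**. Memory, communication, probing and additional temperature sensors do not improve it. Neither does a fraction of an extra window.

The construction uses rapidly switching flows and bounded loads of both signs. Against a deterministic controller, these can be fixed in advance. The next result shows that, for a quadratic cost, the order of the rate persists with a known model and loads that do not react.

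**Theorem 3.** Let $m=1$, $f(h)=Fh^2/2$ on $[0,\bar h]$, and $M=\lfloor a+b\rfloor\ge1$. There are a single-cell network and a random load sequence, independent of the controller, that admit a feasible plan at all times. On this instance every $(a,b)$-safe controller satisfies

$$
\mathbb E[C_N-\mathrm{OPT}_N]\ge\frac{F\bar h^2}{54(M+4)^2}\,N-O(1).
$$

This holds even if the controller knows the model, the load distribution and all loads up to the present step.

See Appendix D for the proof. Corollary 1 below gives $\rho_M^\star=F\bar h^2/(8M^2)$ for this cost. The ratio of the two rates tends to $27/4$ as $M\to\infty$.

### 4.3. Recovery of the steady-state optimum

Now take $c=1$ and the fixed costs $f_i(h)=F_ih^2/2$ of [1], with $F_i>0$. Put $\Lambda=\max_iF_i\bar h_i$ and $F_{\max}=\max_iF_i$.

For $\lambda\in[0,\Lambda]$, let $S_i(\lambda)=\min\{\lambda/F_i,\bar h_i\}$. The vector $S(\lambda)$ is the cheapest way to generate the total $\sum_iS_i(\lambda)$. It solves problem E1 of [1] with capacity limits added.

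**Algorithm 2 (Staged thermostat with a learned price).** The inputs are margins with $a+b=M+2$ and an optimal ladder with $M\ge1$ prices. At step $t$:

1. Broadcast the mean past generation $D_t=\frac1{t-1}\sum_{s<t}\sum_ih_{i,s}$, with $D_1=0$.
2. Find $\lambda_t\in[0,\Lambda]$ with $\sum_iS_i(\lambda_t)=D_t$.
3. Insert two copies of $\lambda_t$ into the original ladder and apply one step of Algorithm 1.

**Theorem 4.** Under Assumption 1, Algorithm 2 satisfies (6). If some plan is feasible up to $N$, then

$$
C_N\le\mathrm{OPT}_N+\rho_M^\star N+V_\Sigma\Delta\big[(M+2)\Lambda+2F_{\max}H(1+\ln N)\big]. \tag{8}
$$

If a constant dispatch $h^\star=S(\lambda^\star)$ is feasible up to $N$, then

$$
\sum_{t\le N}\|h_t-h^\star\|_1\le E_N:=2H+(M+2)V_\Sigma\Delta(3+2\ln N), \tag{9}
$$

and

$$
C_N-\mathrm{OPT}_N\le\Lambda\big[E_N+(M+2)V_\Sigma\Delta\big].
$$

See Appendix E for the proof.

The controller need not know whether such an $h^\star$ exists. The flows may still vary arbitrarily, and the bounds depend on the network only through $V_\Sigma$.

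## 5. Explicit solutions

### 5.1. Fixed generation costs

**Corollary 1.** Let $c=1$.

1. For one producer with one cost $f$, $\rho_M^\star$ is the least uniform error of a piecewise-linear interpolant of $f$ on $[0,\bar h]$ with at most $M$ pieces.
2. For fixed costs $F_ih^2/2$ and $\Lambda=\max_iF_i\bar h_i$,

$$
\frac1{8M^2}\sum_iF_i\bar h_i^2\le\rho_M^\star\le\frac{\Lambda^2}{8M^2}\sum_i\frac1{F_i}.
$$

The two bounds coincide when all full-load marginal costs $F_i\bar h_i$ are equal.

### 5.2. Time-varying prices

**Corollary 2.** Let $\lambda>0$ and $\theta\ge1$. Let each $\mathcal F_i$ consist of all convex costs with $f(0)=0$ and slopes in $[\lambda,\theta\lambda]$. Then $\rho_M^\star=0$ if $c^M\ge\theta$, and $\rho_M^\star>0$ otherwise. For $K\ge2$, the optimal competitive ratio of safe model-free controllers is therefore

$$
\theta^{1/(\lfloor K\rfloor-1)}.
$$

Appendix F proves both corollaries.

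For $a=b=1$ the ratio is $\sqrt\theta$. In this case a supply temperature falls below the benchmark's own window only at full power, and rises above it only at zero output. The order known for a single store [12,13] thus extends to arbitrary unknown networks.

**Table 1.** Exact optimal guarantees. The quadratic row assumes equal full-load marginal costs.

| Window ratio $K$ | 2 | 3 | 4 | 6 | 11 |
|---|---|---|---|---|---|
| Quadratic regret per step, as a share of full-load cost | 25% | 6.25% | 2.78% | 1% | 0.25% |
| Competitive ratio for $\theta=4$ | 4 | 2 | 1.59 | 1.32 | 1.15 |

## 6. Conclusion

For lossless networks operated from temperature measurements alone, formula (5) gives the exact worst-case trade-off between temperature margin and generation cost. A staged thermostat attains it. For quadratic costs, a learned price adds logarithmic regret when a constant economic dispatch is feasible.

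Temperature is controlled here through hard bounds, and the secondary temperature objective E2 of [1] is not optimized. The benchmark faces the same realized flows as the controller. The exact rate remains open for controllers that measure the flows, and for randomized controllers in environments that do not react.

## Appendix A. Proof of Lemma 1

The function $\pi_f$ is convex, with slopes in $[0,\bar h]$. Hence $G_f(h,\cdot)$ is convex, $G_f(\bar h,\cdot)$ is nonincreasing, and $G_f(0,\cdot)$ is nondecreasing. This proves part 1.

The maximum in (3) is attained at $g=\bar h$ if $p\ge c\Lambda$, and at $g=0$ if $p\le0$. Thus

$$
G_f(h,p)=\begin{cases}f(h)-cf(\bar h)+p(\bar h-h),&p\ge c\Lambda,\\ f(h)-ph,&p\le0.\end{cases} \tag{10}
$$

This proves part 2.

For part 3, regard links as intervals. The old links form a path from $+\infty$ to $-\infty$, so they cover $\mathbb R$. No old price lies in the interior of a new link. Each new link is therefore contained in an old link. By part 1, its value of $R_f$ is no larger. ∎

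## Appendix B. Proof of Theorem 1

Fix a feasible plan $g$, and put

$$
\zeta_t=a\mathbf 1+(T_t-T_t^g)/\Delta,\qquad \zeta_t^-=P_t\zeta_{t-1}.
$$

The loads cancel in (1), so

$$
\zeta_{j,t}=\zeta^-_{j,t}+\frac{h_{j,t}-g_{j,t}}{V_j\Delta}. \tag{11}
$$

At a producer, (2) gives

$$
x-1\le\zeta_{i,t}\le x. \tag{12}
$$

**Temperature bounds.** We show by induction that $\zeta_t\in[0,M]^n$, which is (6). Initially $\zeta_0=a\mathbf 1$, and multiplication by $P_t$ preserves the cube.

If $\zeta_{i,t}<0$ at a producer, then $x<1$, so $h_{i,t}=\bar h_i\ge g_{i,t}$. Then (11) gives $\zeta_{i,t}\ge\zeta^-_{i,t}\ge0$, a contradiction. If $\zeta_{i,t}>M$, then $x>M$ and $h_{i,t}=0$, which is contradictory in the same way.

**Potential.** Define

$$
\phi(u)=\int_u^Mp_{\lceil s\rceil}\,ds,\qquad\Phi(\zeta)=\Delta\sum_jV_j\phi(\zeta_j).
$$

The function $\phi$ is convex on $[0,M]$, and $0\le\phi\le\sum_kp_k$. By Jensen's inequality and $V^\top P_t=V^\top$,

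$$
\Phi(\zeta_t^-)\le\Phi(\zeta_{t-1}). \tag{13}
$$

**Heating.** Consider one producer and drop the indices $i,t$. There is a $k\in\{1,\dots,M\}$ with

$$
\zeta\in[k-1,k]\quad\text{and}\quad G_f(h,p_k)\le r_f(p).
$$

To see this, use (12) in each case:

- If $x<1$, take $k=1$. If $x>M$, take $k=M$.
- If $l<x<l+1$ with $1\le l<M$, then $h=\kappa_l$, and one of $k=l$ and $k=l+1$ works.
- If $x=k\in\{1,\dots,M\}$, both $\kappa_{k-1}$ and $\kappa_k$ satisfy the bound at $p_k$. So does $h$, by convexity of $G_f(\cdot,p_k)$.

The number $-p_k$ is a subgradient of $\phi$ at $\zeta$. Hence (11) gives

$$
f(h)-cf(g)+V_i\Delta\,[\phi(\zeta)-\phi(\zeta^-)]\le f(h)-cf(g)-p_k(h-g)\le G_f(h,p_k)\le r_f(p).
$$

Sum over producers and steps, use (13), and take $g$ optimal. This proves (7). ∎

**Proof of Remark 1.** Put $z=\zeta-a\mathbf 1$. Transport maps $z$ to $P_tz$. This preserves $[-a,b]^n$, because $0\in[-a,b]$.

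Let $-\bar p$ be a subgradient of $\phi$ at $a$, relative to $[0,M]$. A ladder price always serves as $\bar p$, and so does $0$ if $b=0$. The function $\phi(a+u)-\phi(a)+\bar pu$ is convex, nonnegative and zero at $u=0$. By Jensen's inequality, its $V$-weighted sum does not increase under transport.

Thus $\Phi$ increases during transport by at most $\bar p\,\Delta V^\top(z-P_tz)$. This is $\bar p$ times the difference between the two heat losses in that step. The heating step is unchanged. ∎

## Appendix C. Proof of Theorem 2

Rescale so that $\Delta=1$, and take $\underline T_{i,t}=0$ and $T_0=0$. We construct the environment together with a feasible plan $g$.

### C.1. The network

Since $a+b<M+1$, we can choose $\eta\in(0,1/5)$ with

$$
(M+1)(1-5\eta)\ge a+b+7\eta.
$$

Define the targets

$$
\bar z_k=-a-4\eta+k(1-5\eta),\qquad k=0,\dots,M+1.
$$

Then $\bar z_0=-a-4\eta$ and $\bar z_{M+1}\ge b+3\eta$. We will choose a large $Q>5c\Lambda$, and then a large integer $J\ge m$. Put $\gamma=Q/(2\eta)$ and $v=H/\eta$.

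There are $(M+2)J$ cells of capacity $v$. Their contents, called parcels, form $M+2$ groups of size $J$. Each $P_t$ first averages the parcels within each group. It then permutes them, so that each producer receives a parcel from a group chosen by the environment. These matrices satisfy Assumption 1.

The environment can display any temperature vector $y_t$, whichever permutation it uses, by setting $d_t=P_tT_{t-1}-y_t$. It displays zero outside the producer cells.

Let $z_k$ be the mean of $T-T^g$ over group $k$ at the start of a step. Initially $z_k=0$. Let $u_k$ be the sum of $h_i-g_i$ over the producers that receive a parcel of group $k$. Then

$$
z_k^{\rm next}=z_k+\frac{u_k}{Jv},\qquad |z_k^{\rm next}-z_k|\le\eta. \tag{14}
$$

If producer $i$ receives a parcel of group $k$, the plan's supply temperature is $y_i-z_k+g_i/v$. It lies in $[0,1]$ for every admissible $g_i$, provided that

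$$
0\le y_i-z_k\le1-\eta. \tag{15}
$$

Give group $k$ the price

$$
q_k=\gamma(z_k-\bar z_k).
$$

On a parcel of that group, the plan generates a maximizer of $q_kg-cf(g)$. It takes $g=\bar h_i$ if $q_k\ge c\Lambda$, and $g=0$ if $q_k\le0$. By (3),

$$
f(h)-cf(g)=G_f(h,q_k)+q_k(h-g). \tag{16}
$$

The rest of the construction is inductive. Assume that the plan has been feasible so far.

### C.2. A chain of groups

Safety implies that, almost surely,

$$
-a-\eta\le z_k\le b\qquad\text{for every }k. \tag{17}
$$

Suppose otherwise. A different environment could now send parcels of group $k$ to all producers, and display $y_i=z_k$ if $z_k<-a-\eta$, or $y_i=z_k+1$ if $z_k>b$. Zero generation would keep the plan feasible. Every action of the controller would violate its limits.

Call group $k$ *high* if $z_k>\bar z_k+2\eta$, and *low* if $z_k<\bar z_k-2\eta$. A high group has price above $Q$, and a low group has price below $-Q$. By (17), group $0$ is high and group $M+1$ is low.

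A high group has $z_k\le0$. Indeed, $z_k$ can increase only when $q_k<c\Lambda$, and then $z_k<\bar z_k+\eta$. By (14), it is still below $\bar z_k+2\eta$ after such an increase. So a group that is high now has never increased.

Similarly, $z_k$ can decrease only when $z_k>\bar z_k$. A low group has therefore never decreased, and has $z_k\ge0$.

Let $k$ be the largest high index, and let $l>k$ be the next low index. The groups with indices strictly between them are within $2\eta$ of their targets. Hence

$$
z_{j+1}-z_j\le(1-5\eta)+4\eta=1-\eta\quad(k\le j<l),\qquad z_k\le0\le z_l.
$$

The sequence $z_k,\dots,z_l$ thus crosses $[z_k,z_l]$ with upward steps of at most $1-\eta$. Sort those of its members that lie in this interval, putting group $k$ first and group $l$ last. This gives a *chain* of distinct groups whose neighbouring $z$-values differ by at most $1-\eta$. Its prices $q^0,\dots,q^{\ell+1}$ satisfy

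$$
q^0>Q,\qquad q^{\ell+1}<-Q,\qquad0\le\ell\le M.
$$

### C.3. The chain contains costly links

Suppose $M\ge1$. Let $\tilde p$ be the list $q^1,\dots,q^\ell$ clipped to $[0,c\Lambda]$. If $\ell=0$, let $\tilde p=(0)$. For $f\in\mathcal F_i$, put

$$
B=c\Lambda\bar h_i,\qquad s_f=\max_{0\le j\le\ell}R_f(q^j,q^{j+1}).
$$

We claim that

$$
s_f\ge r_f(\tilde p)-3c\Lambda B/Q. \tag{18}
$$

For prices in $[0,c\Lambda]$, the function $G_f$ is at most $2B$ and is $c\Lambda$-Lipschitz in $h$. So (18) holds if $s_f\ge2B$.

Suppose $s_f<2B$. By (10), the stage of the first link is within $3B/Q$ of $\bar h_i$, and the stage of the last link is within $2B/Q$ of zero. This excludes $\ell=0$, because $5B/Q<\bar h_i$. Now clip the interior prices, which does not increase $G_f$, and move the two end stages to $\bar h_i$ and $0$. This proves (18).

By Lemma 1, $\rho(\tilde p)\ge\rho_M^\star$. Choose $Q$ so that $3c^2\Lambda^2H/Q\le\varepsilon/3$. The environment can then select, for each producer $i$, a cost $f_i\in\mathcal F_i$ and two neighbouring groups $k_i,l_i$ of the chain with

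$$
\sum_iR_{f_i}(q_{k_i},q_{l_i})\ge\rho_M^\star-2\varepsilon/3. \tag{19}
$$

The costs can be taken from fixed finite uniform nets of the families, so these choices are measurable.

### C.4. The environment's move

The environment presents the costs $f_i$ and displays $y_i=\max\{z_{k_i},z_{l_i}\}$. Condition (15) then holds for both groups, so either choice keeps the plan feasible. The controller's observations are the same for both choices.

Let $\hat h_i$ be the conditional mean of the controller's response to these observations, given its past actions. The environment sends producer $i$ a parcel from whichever of the two groups has the larger $G_{f_i}(\hat h_i,q)$. This choice depends only on past actions.

By convexity in $h$, the chosen price $q$ satisfies

$$
\mathbb E[G_{f_i}(h_i,q)\mid\text{past actions}]\ge G_{f_i}(\hat h_i,q)\ge R_{f_i}(q_{k_i},q_{l_i}). \tag{20}
$$

Define $U=\frac{\gamma Jv}2\sum_k(z_k-\bar z_k)^2\ge0$. By (14) and $\sum_ku_k^2\le H^2$,

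$$
\sum_kq_ku_k\ge U^{\rm next}-U-\frac{\gamma H^2}{2Jv}. \tag{21}
$$

Choose $J$ so that the last fraction is at most $\varepsilon/3$. Sum (16) over producers and steps, and use (19)–(21). This gives

$$
\mathbb E\Big[C_N-c\sum_{t\le N}\sum_if_{i,t}(g_{i,t})\Big]\ge(\rho_M^\star-\varepsilon)N-U_{\rm initial}.
$$

Since $\mathrm{OPT}_N$ is at most the cost of $g$, part 2 follows.

If $M=0$, the chain is a single link. Averaging the two lines of (10) gives

$$
R_f(q^0,q^1)\ge\tfrac12(Q-c\Lambda)\bar h_i\ge2\Lambda\bar h_i.
$$

Use this link at every producer, with any admissible costs. For large $J$, relations (16), (20) and (21) give $\mathbb E\,C_N\ge\frac32\Lambda HN-U_{\rm initial}$. This contradicts $C_N\le\Lambda HN$ for large $N$, and proves part 1. ∎

## Appendix D. Proof of Theorem 3

Rescale so that $F=\Delta=1$, and take $\underline T=0$. Put

$$
L=3(M+4),\qquad\delta=\bar h/L,\qquad V=2\delta,\qquad T_0=\tfrac12.
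$$

Let $(g_t)_{t\ge0}$ be the stationary simple random walk on the path $\{0,\delta,\dots,\bar h\}$. It moves inward from each endpoint, and each endpoint has probability $1/(2L)$.

Choose the load

$$
d_t=T^g_{t-1}-\tfrac12+g_{t-1}/V.
$$

Then $T_t^g=\frac12+(g_t-g_{t-1})/V\in\{0,1\}$, so $g$ is a feasible plan.

The loads up to step $t$ depend only on $g_0,\dots,g_{t-1}$. The controller therefore cannot predict the next increment of the walk, and

$$
\mathbb E(h_t-g_t)^2\ge\delta^2(1-1/L).
$$

Let $z_t=T_t-T_t^g$. Safety gives $z_t\in[-a-1,b+1]$, and (1) gives $h_t-g_t=V(z_t-z_{t-1})$. Summation by parts yields

$$
\sum_{t\le N}\frac{h_t^2-g_t^2}2=\frac12\sum_{t\le N}(h_t-g_t)^2+Vg_Nz_N-V\sum_{t<N}z_t(g_{t+1}-g_t).
$$

Given everything up to step $t$, the increment $g_{t+1}-g_t$ has mean zero except at the endpoints. Hence

$$
V\,\mathbb E[z_t(g_{t+1}-g_t)]\le\frac{V\delta(a+b+2)}{2L}=\frac{\delta^2(a+b+2)}L.
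$$

Up to a bounded term, the expected excess cost is therefore at least

$$
N\delta^2\Big(\frac12-\frac{a+b+5/2}L\Big)\ge\frac{N\delta^2}6=\frac{N\bar h^2}{54(M+4)^2}.\qquad∎
$$

## Appendix E. Proof of Theorem 4

Let $p^t$ be the ladder used at step $t$. The proof of (6) does not involve the prices, so it applies with $M+2$ in place of $M$. By Lemma 1, $\rho(p^t)\le\rho_M^\star$.

**Proof of (8).** The function $\sum_iS_i$ has slope at least $1/F_{\max}$ on $[0,\Lambda]$, and $|D_{t+1}-D_t|\le H/t$. Each entry of the sorted ladder is nondecreasing in the inserted price. Therefore

$$
\|p^{t+1}-p^t\|_1=2|\lambda_{t+1}-\lambda_t|\le2F_{\max}H/t.
$$

Use the potential of Appendix B with the current ladder. It starts at no more than $V_\Sigma\Delta(M+2)\Lambda$. A change of ladder raises it by at most $V_\Sigma\Delta\|p^{t+1}-p^t\|_1$. Summing over $t$ gives (8).

**Proof of (9).** Take the plan $g=h^\star$, and let $D^\star=\sum_ih_i^\star$. Conservation of heat and (6) give

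$$
(t-1)|D_t-D^\star|=|V^\top(T_{t-1}-T^g_{t-1})|\le(M+2)V_\Sigma\Delta.
$$

Put $e_{i,t}=|S_i(\lambda_t)-h_i^\star|$. All the $S_i$ are nondecreasing, so $\sum_ie_{i,t}=|D_t-D^\star|$. Consequently

$$
\sum_{t\le N}\sum_ie_{i,t}\le H+(M+2)V_\Sigma\Delta(1+\ln N). \tag{22}
$$

Insert two copies of $\lambda^\star$ into the original ladder, at positions $k$ and $k+1$. Sorted entries are nondecreasing and 1-Lipschitz in the inserted price. Hence $p^t_k$ and $p^t_{k+1}$ lie between $\lambda_t$ and $\lambda^\star$.

The strictly convex function $G_{f_i}(\cdot,p)$ is minimized at $S_i(p)$. So the stage of each finite link satisfies

$$
S_i(p^t_{j+1})\le\kappa_j\le S_i(p^t_j).
$$

The stages are therefore nonincreasing in $j$, and $|\kappa_k-h_i^\star|\le e_{i,t}$.

By (12), at least one of the following holds at producer $i$:

- $\zeta\ge k$ and $x>k$. Then $h\le\kappa_k$, and we take $\sigma=1$.
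- $\zeta\le k$ and $x<k+1$. Then $h\ge\kappa_k$, and we take $\sigma=-1$.

In either case, $\sigma$ is a subgradient of $|\cdot-k|$ at $\zeta$, and $\sigma(h-h_i^\star)\le e_{i,t}$. By (11),

$$
V_i\Delta\big(|\zeta-k|-|\zeta^--k|\big)\le\sigma(h-h_i^\star)\le2e_{i,t}-|h-h_i^\star|.
$$

The potential $\Delta\sum_jV_j|\zeta_j-k|$ does not increase under transport. It starts at no more than $(M+2)V_\Sigma\Delta$. Summing and using (22) proves (9).

**Regret.** For any feasible plan $g$, the optimality of $S_i(\lambda^\star)$ gives

$$
f_i(g_{i,t})\ge f_i(h_i^\star)+\lambda^\star(g_{i,t}-h_i^\star).
$$

Apply (6) to both $g$ and $h^\star$. Their final temperatures differ by at most $(M+2)\Delta$, so their total generations differ by at most $(M+2)V_\Sigma\Delta$. The cost of $h^\star$ thus exceeds $\mathrm{OPT}_N$ by at most $\Lambda(M+2)V_\Sigma\Delta$. By (9), $C_N$ exceeds the cost of $h^\star$ by at most $\Lambda E_N$. ∎

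## Appendix F. Proofs of Corollaries 1 and 2

**Corollary 1.** Take a ladder with stages $\kappa_0,\dots,\kappa_M$ and $r=r_f(p)$. Its links cover $\mathbb R$, so Lemma 1 gives

$$
\pi_f(q)\le r+\max_k\{q\kappa_k-f(\kappa_k)\}\qquad\text{for all }q.
$$

Taking convex conjugates gives $f_\kappa\le f+r$, where $f_\kappa$ interpolates $f$ linearly between the stages.

Conversely, take interpolation nodes $\bar h=\kappa_0>\dots>\kappa_M=0$, adding nodes if there are fewer. Let $p_k$ be the slope of the chord over $[\kappa_k,\kappa_{k-1}]$. Both $G_f(\kappa_{k-1},p_k)$ and $G_f(\kappa_k,p_k)$ equal the largest gap between that chord and $f$. This proves part 1.

For a quadratic cost, a piece of length $w$ has gap $Fw^2/8$. Some piece has $w\ge\bar h/M$. Applying this to each producer gives the lower bound in part 2.

For the upper bound, take

$$
p_k=(M-k+\tfrac12)\Lambda/M,\qquad \mu_k=(M-k)\Lambda/M,
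$$

and use the output $S_i(\mu_k)$ on link $k$. It equals $\bar h_i$ for $k=0$ and zero for $k=M$. The derivative $\pi_{f_i}'=S_i$ is $1/F_i$-Lipschitz on $[0,\Lambda]$. So, at each finite endpoint $p$ of link $k$,

$$
G_{f_i}(S_i(\mu_k),p)=\pi_{f_i}(p)-\pi_{f_i}(\mu_k)-S_i(\mu_k)(p-\mu_k)\le\frac{\Lambda^2}{8M^2F_i}.\qquad∎
$$

**Corollary 2.** Every $r_f(p)$ is nonnegative, because $G_f(0,p_M)=\pi_f(p_M)\ge0$.

Suppose $c^M\ge\theta$. Put $\mu_k=\lambda c^{M-k}$ and $p_k=c\mu_k$. Let $\kappa_k$ minimize $f(h)-\mu_kh$. We may take $\kappa_0=\bar h$ and $\kappa_M=0$.

Each finite endpoint of link $k$ has the form $p=\sigma\mu_k$ with $\sigma\in\{1,c\}$. For every $g\in[0,\bar h]$,

$$
f(\kappa_k)-p\kappa_k\le\sigma\big(f(\kappa_k)-\mu_k\kappa_k\big)\le\sigma\big(f(g)-\mu_kg\big)\le cf(g)-pg.
$$

Thus $G_f(\kappa_k,p)\le0$, and Lemma 1 gives $\rho_M^\star=0$.

Conversely, suppose $\rho(p)=0$ for some ladder, while $c^M<\theta$. For a linear cost $f(h)=\mu h$ with $\mu\in[\lambda,\theta\lambda]$,

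$$
G_f(h,q)=(\mu-q)h+\bar h\max\{q-c\mu,0\}.
$$

The first link forces $p_1\ge\theta\lambda$, and the last link forces $p_M\le c\lambda$.

Now let $1\le k<M$ and $\mu>p_{k+1}$. The stage of link $k$ must then be zero, which forces $p_k\le c\mu$. So if $p_{k+1}\le\lambda c^{M-k}$, letting $\mu$ decrease to $\lambda c^{M-k}$ gives $p_k\le\lambda c^{M-k+1}$. Downward induction yields $p_1\le\lambda c^M<\theta\lambda$, a contradiction.

The competitive ratio now follows from Theorems 1 and 2. ∎
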